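# The Integer Cost of Minimax Redundancy and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Codeword lengths are integers, yet minimax redundancy is nearly always computed as if they were real. Call the difference the *integer cost*. Drmota and Szpankowski showed that in the worst case this cost tends to $\lg\lg e=0.5287\ldots$ for an interval of binary memoryless sources and for the class of all binary Markov sources, although for a single source it may oscillate. We ask what the cost is on average, and how rich a class must be for the oscillations to disappear. We prove that the average cost tends to $\lg\lg e-\frac12=0.0287\ldots$ for memoryless, Markov and renewal sources. This determines the average minimax redundancy of prefix codes for memoryless sources to within $o(1)$. We also find a sharp threshold. For an *arbitrary* set of Markov sources in a model with $d$ parameters, the worst case cost tends to $\lg\lg e$ as soon as the redundancy exceeds $d\lg\lg n$ by an amount tending to infinity, and no bounded excess suffices. The same threshold governs the average cost of arbitrary sets of memoryless sources. As a by-product we correct the published limit of the redundancy of block Huffman codes.

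**Index Terms:** Universal coding, minimax redundancy, minimax regret, Huffman code, generalized Shannon code, sequences mod 1, Markov types, renewal processes.

## 1 Introduction

Precise results in universal coding usually concern coding distributions rather than codes. Rounding a distribution to a code costs at most one bit, which is as large as the constant term that such results set out to find. This paper determines the cost of rounding.

We first fix notation. Let $\mathcal A$ be an alphabet of size $m\ge2$. We identify a binary prefix code on $\mathcal A^n$ with its length function $L$, which is integer valued and satisfies $\sum_x2^{-L(x)}\le1$. We write $\lg=\log_2$ and $\log=\ln$. For a class $\mathcal S$ of sources, the worst case minimax redundancy, the average minimax redundancy and the average minimax regret are

$$R_n^*(\mathcal S)=\inf_L\sup_{P\in\mathcal S}\max_x\,[L(x)+\lg P(x)],$$

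$$\overline R_n(\mathcal S)=\inf_L\sup_{P\in\mathcal S}\mathbf E_P[L(X)+\lg P(X)],\qquad
\overline r_n(\mathcal S)=\inf_L\sup_{P\in\mathcal S}\mathbf E_P\Big[L(X)+\lg\sup_{P'\in\mathcal S}P'(X)\Big].$$

Allowing real lengths gives the continuous versions $\widetilde R_n\le\widetilde r_n\le\widetilde R_n^*$. The *integer costs* $R_n^*-\widetilde R_n^*$, $\overline R_n-\widetilde R_n$ and $\overline r_n-\widetilde r_n$ lie in $[0,1]$. Throughout,

$$\gamma=\lg\lg e=0.528766\ldots$$

Much is known about the continuous quantities. Shtarkov [14] proved that $\widetilde R_n^*=\lg d_n$, where $d_n=\sum_x\sup_PP(x)$. The optimum is attained by the maximum likelihood distribution $Q^*(x)=\sup_PP(x)/d_n$. Constant terms are known for memoryless and Markov sources [11, 18]. On average, after work of Clarke and Barron [3], Xie and Barron [17] proved for the class $\mathcal M_0$ of all memoryless sources that

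$$\widetilde R_n(\mathcal M_0)=\frac{m-1}2\lg\frac n{2\pi e}+\lg\frac{\Gamma(1/2)^m}{\Gamma(m/2)}+o(1).\tag{1}$$

The closest work on the integer cost is that of Drmota and Szpankowski [6]. They found the optimal worst case code, a generalized Shannon code. They showed that its cost tends to $\gamma$ for an interval of binary memoryless sources and for the class of all binary first order Markov sources. For a single source the cost may oscillate, and they observed that the oscillation vanishes for these families. Merhav and Szpankowski [12] point to the same contrast. For the average redundancy and regret of a class, [6] gives only the one bit bounds, and we know of no improvement for these classes. The average problem with integer lengths has been studied algorithmically for relative entropy balls [1].

Two questions arise. What is the integer cost on average? And what property of a class removes the oscillations? We show that for sufficiently rich classes

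$$R_n^*=\widetilde R_n^*+\gamma+o(1),\qquad \overline R_n=\widetilde R_n+\gamma-\tfrac12+o(1).\tag{2}$$

For memoryless sources, richness is a matter of size alone. Both relations hold for every $\mathcal S\subset\mathcal M_0$ with $\widetilde R_n(\mathcal S)-(m-1)\lg\lg n\to\infty$, and this threshold is sharp. The parameter set may be a Cantor set or a convergent sequence. For Markov sources we obtain the corresponding sharp threshold in the worst case, with no mixing assumption. If the transition probabilities are bounded away from zero, then (2) holds for every class with infinitely many transition matrices. We also prove (2) for renewal sources, without evaluating the continuous quantities.

The method of [6] estimates exponential sums from an explicit formula for $Q^*$. No such formula exists for an arbitrary class. On average there is the further difficulty that the adversary may choose a prior so as to exploit the rounding. We use only one property, shared by $Q^*$ and all mixtures: their logarithms are convex functions of the type. Convexity forces equidistribution mod 1 outside a set of *resonant* words, which does not depend on the class or the prior. The threshold comes from the size of this set.

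Section 2 states the results. Section 3 proves the equidistribution estimate and treats the worst case. Section 4 treats the average case and sharpness.

## 2 Summary of Main Results

Let $\mathcal M_r$ be the class of Markov sources of order $r\ge0$ with arbitrary initial distribution, and put $d=m^r(m-1)$. A subclass is *$\eta$-positive* if all its transition probabilities are at least $\eta>0$. For nonempty $\mathcal S\subset\mathcal M_r$ and $n\ge r+4$, put

$$A_n(\mathcal S)=\widetilde R_n^*(\mathcal S)-d\lg\lg n .$$

For an $\eta$-positive class one may instead take $A_n(\mathcal S)=\widetilde R_n^*(\mathcal S)$ in all statements. Implied constants for Markov sources depend only on $m$, $r$ and, in the positive case, $\eta$. In particular the class may vary with $n$.

We write $\langle t\rangle$ for the fractional part of $t$, $|t|_{\mathbb Z}$ for its distance to $\mathbb Z$, and $\mathrm e(t)=e^{2\pi it}$. The notation $f\ll g$ means $f=O(g)$.

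### 2.1 The Worst Case Minimax Redundancy

We start with a single distribution $Q$. Let

$$\rho^*(Q)=\inf_L\max_x[L(x)+\lg Q(x)],\qquad\overline\rho(Q)=\inf_L\mathbf E_Q[L(X)+\lg Q(X)].$$

Thus $\overline\rho$ is the Huffman redundancy, and $R_n^*=\widetilde R_n^*+\rho^*(Q^*)$ directly from the definitions. For $X\sim Q$ put $U_c=\langle c-\lg Q(X)\rangle$. The *discrepancy* $\Delta(Q)$ is the supremum of $|\Pr\{U_c\in I\}-|I||$ over arcs $I$ of $\mathbb R/\mathbb Z$. It does not depend on $c$. Part (i) below is the generalized Shannon code of [6].

**Lemma 1.**

(i) *If $\mathbf E2^{U_c}<2^c$, then $\rho^*(Q)\le c$. If $\mathbf E2^{U_c}>2^c$, then $\rho^*(Q)\ge c$.*

(ii) $\overline\rho(Q)\ge\gamma+\mathbf E[2^{U_\gamma}-U_\gamma]-\lg e$.

(iii) *$|\rho^*(Q)-\gamma|\le2\Delta(Q)$ and $|\overline\rho(Q)-(\gamma-\frac12)|\le3\Delta(Q)$.*

**Proof.** On the support of $Q$ let $L_c=\lfloor c-\lg Q\rfloor$. Its Kraft sum is $2^{-c}\mathbf E2^{U_c}$. If this is less than one, $L_c$ extends to a code on $\mathcal A^n$. Any code with $L+\lg Q\le c$ satisfies $L\le L_c$. This proves (i).

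Among all integers $j$, the value $j=L_\gamma(x)$ minimizes $jQ(x)+2^{\gamma-j}$. Hence every code satisfies

$$\mathbf EL\ge\mathbf EL+2^\gamma\Big(\sum2^{-L}-1\Big)\ge\mathbf EL_\gamma+2^\gamma\Big(\sum2^{-L_\gamma}-1\Big),$$

with sums over the support. Since $2^\gamma=\lg e$, this is (ii).

Koksma's inequality [7] gives $|\mathbf EU_c-\frac12|\le\Delta$ and $|\mathbf E2^{U_c}-\lg e|\le\Delta$. Therefore $|\lg\mathbf E2^{U_c}-\gamma|<2\Delta$. Now (iii) follows from (i), (ii), and the code $L_c$ with $c=\gamma+2\Delta$, whose average redundancy is $c-\mathbf EU_c$. ∎

Our first main result makes no assumption on the shape of the class.

**Theorem 1.** *For every nonempty $\mathcal S\subset\mathcal M_r$,*

$$R_n^*(\mathcal S)=\widetilde R_n^*(\mathcal S)+\gamma+O\big(2^{-A_n(\mathcal S)/(9d)}\big).$$

Our codewords are binary, and the limit does not depend on the source alphabet. The $m$-dependent constant quoted in [6] is the one for $m$-ary codewords.

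Next let $\mathcal R_0$ be the class of renewal sources. Here the *gaps* are i.i.d. positive integers with an arbitrary law, and $x_t=1$ exactly when $t$ is a partial sum of the gaps. The only known fact we need is the bound $\widetilde R_n(\mathcal R_0)\gg\sqrt n$ of Csiszár and Shields [4].

**Theorem 2.** $R_n^*(\mathcal R_0)=\widetilde R_n^*(\mathcal R_0)+\gamma+o(1)$.

### 2.2 The Average Minimax Redundancy and Regret

Lemma 1 already has a consequence for a known source.

**Corollary 1.** *Let $P$ be memoryless, with $\lg(p_a/p_b)$ irrational for some letters $a,b$. Then the redundancy of the Huffman code for blocks of length $n$ tends to $\gamma-\frac12=0.028766\ldots$*

**Proof.** For each integer $h\ne0$ we have $\mathbf E\,\mathrm e(h\lg P(X))=(\sum_ap_a\mathrm e(h\lg p_a))^n\to0$. By Weyl's criterion $\Delta(P)\to0$. ∎

**Remark.** The limit given in [15] and quoted in [6] is $\frac32-\frac1{\log2}=0.0573\ldots$, which is too large. It equals $\int_0^1(2-u-2^{1-u})\,du$, the redundancy obtained when every type must receive Kraft mass equal to its probability. An optimal code moves mass between types. The corrected value matches that found by Narimani and Khosravifard [13] for almost all sources on a large alphabet. It should also be compared with Gallager's general bound $0.086\ldots+\max_xP(x)$ [8].

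For a class we treat redundancy and regret together. Let $\phi(P)$ be the entropy $H(P)$ in the first case, and $-\mathbf E_P\lg\sup_{P'}P'(X)$ in the second. Let $\overline V$ and $\widetilde V$ be the corresponding integer and continuous minimax values. For a finitely supported prior $w$ with mixture $M_w$, put

$$I(w)=H(M_w)-\mathbf E_w\phi(P).$$

For redundancy this is the mutual information between the source and its output. In both cases the minimax theorem gives $\widetilde V=\sup_wI(w)$ (cf. [5]). Codes do not form a convex set, but the following substitute holds.

**Lemma 2.** *Let $\mathcal A^n$ be partitioned into cells on which every $P\in\mathcal S$ is constant, and let $N(x)$ be the size of the cell of $x$. Then*

$$\sup_w\big[I(w)+\overline\rho(M_w)\big]\le\overline V\le\sup_w\big[I(w)+\overline\rho(M_w)+\mathbf E_{M_w}N^{-1}\big].$$

*Consequently*

$$\big|\overline V-\widetilde V-(\gamma-\tfrac12)\big|\le\sup_{w:\,I(w)\ge\widetilde V-2}\big[3\Delta(M_w)+\mathbf E_{M_w}N^{-1}\big].\tag{3}$$

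**Theorem 3.** *Let $\mathcal S\subset\mathcal M_r$ satisfy $A_n>0$, and put $\delta_n=(1+\widetilde R_n^*-\widetilde R_n)/A_n$. Then*

$$\overline R_n=\widetilde R_n+\gamma-\tfrac12+O(\sqrt{\delta_n}),\qquad\overline r_n=\widetilde r_n+\gamma-\tfrac12+O(\sqrt{\delta_n}).$$

The numerator of $\delta_n$ is controlled by a covering argument of a standard kind (cf. [19]).

**Lemma 3.** *Let $\mathcal S\subset\mathcal M_0$, or let $\mathcal S\subset\mathcal M_r$ be $\eta$-positive. Put $z(P)=(\sqrt{np_a})_a$ in the first case. In the second put $z(P)=(\sqrt n\,p_e)_e$, where the $p_e$ are the transition probabilities. If $z(\mathcal S)$ meets exactly $K$ cubes of the unit grid, then both $\widetilde R_n$ and $\widetilde R_n^*$ equal $\lg K+O(1)$.*

**Corollary 2.** *Relations (2) and $\overline r_n=\widetilde r_n+\gamma-\frac12+o(1)$ hold for*

(a) *every $\mathcal S\subset\mathcal M_0$ with $\widetilde R_n(\mathcal S)-(m-1)\lg\lg n\to\infty$;*

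(b) *every $\eta$-positive $\mathcal S\subset\mathcal M_r$ with infinitely many transition matrices;*

(c) *$\mathcal M_r$ itself, and every subclass whose transition matrices contain a set of positive $d$-dimensional measure.*

**Proof.** In (a) and (b), Lemma 3 gives $A_n\to\infty$ and $\widetilde R_n^*-\widetilde R_n=O(1)$. In (c), some $\eta$-positive subclass meets $\gg n^{d/2}$ cubes, while $\widetilde R_n^*(\mathcal M_r)\le\frac d2\lg n+O(1)$ by [14]. So the same two facts hold. Apply Theorems 1 and 3. ∎

In particular, by (1),

$$\overline R_n(\mathcal M_0)=\frac{m-1}2\lg\frac n{2\pi e}+\lg\frac{\Gamma(1/2)^m}{\Gamma(m/2)}+\lg\lg e-\frac12+o(1).$$

**Remark.** For general Markov classes, size alone does not determine the average cost. Consider the ternary first order sources that emit only zeros with probability $0.9$, and otherwise are memoryless on $\{1,2\}$. Here $\widetilde R_n\sim\frac1{20}\lg n$. But every mixture has an atom of mass $0.9$, so by Lemma 2 the cost is at least $1-H(0.9,0.1)>0.53$.

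**Theorem 4.** $\overline R_n(\mathcal R_0)=\widetilde R_n(\mathcal R_0)+\gamma-\frac12+o(1)$.

Finally, the threshold $d\lg\lg n$ cannot be improved.

**Theorem 5.** *For all $m\ge2$, $r\ge0$ and $C>0$ there are $\varepsilon>0$ and a countable class of stationary ergodic sources in $\mathcal M_r$ such that, along an infinite sequence of lengths $n$,*

$$\widetilde R_n\ge d\lg\lg n+C,\qquad\widetilde R_n^*-\widetilde R_n\to0,$$

$$R_n^*-\widetilde R_n^*\ge\gamma+\varepsilon,\qquad\overline R_n-\widetilde R_n\ge\gamma-\tfrac12+\varepsilon.$$

## 3 Analysis of the Worst Case Minimax Redundancy

Sections 3.1–3.3 develop tools that serve for both Markov and renewal sources, and also for the average case.

### 3.1 Strata and a Local Norm

Let $E$ be a finite set divided into *rows*. For $v\in\mathbb R^E$ let $v_{[e]}$ be the sum of $v$ over the row of $e$. For a positive vector $k$ put $\hat p_e(k)=k_e/k_{[e]}$. We write $p^k=\prod_ep_e^{k_e}$.

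A *stratum* is a set of words together with a count map $x\mapsto k(x)\in\mathbb Z^E$. Its image $\mathcal K\subset[1,n]^E$ must consist of all positive vectors in a coset of a lattice $\Lambda\subset\mathbb Z^E$ of rank at most $d$. The words with count $k$ form a *cell*, of size $N(k)$. Put $W(k)=N(k)\hat p(k)^k$. We require:

* **(S1)** $|\log(W(k)/W(k'))|\ll\max_e|\log(k_e/k'_e)|$ for $k,k'\in\mathcal K$.
* **(S2)** $\sum_{k\in\mathcal K}N(k)p^k\le1$ for every $p\ge0$ with row sums one.
* **(S3)** On the stratum, each source has the form $P(x)=c\,p^{k(x)}$, where $c$ and the $p_e$ lie in $[0,1]$.

Implied constants may depend on $d$, $E$, $\Lambda$ and the constant in (S1). In our applications these range over a finite set independent of $n$.

By (S3), if $Q$ is $Q^*$ or a mixture, then on each stratum either $Q$ vanishes or

$$Q(x)=2^{F(k(x))}\quad\text{with $F$ convex on the positive orthant}.\tag{4}$$

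Indeed, $F$ is a supremum of affine functions or the logarithm of a sum of their exponentials.

For positive $k,k'$ define

$$\|v\|_k^2=\sum_e\frac{(v_e-\hat p_e(k)v_{[e]})^2}{k_e}+\sum_e\frac{v_e^2}{k_e^2},\qquad \mathcal D(k',k)=\sum_ek_e'\log\frac{\hat p_e(k')}{\hat p_e(k)}.$$

The first sum in the norm is the Fisher form, which degenerates for slowly mixing chains. The second keeps balls of small radius away from the boundary. By the log-sum inequality, $\mathcal D$ is nonnegative and convex in $k'$. Also

$$N(k')\hat p(k)^{k'}=W(k')e^{-\mathcal D(k',k)}.\tag{5}$$

**Lemma 4.** *Suppose that $\frac12\le k_e'/k_e\le2$ for all $e$, and put $y=k'-k$. Then*

$$\mathcal D(k',k)\ll\|y\|_k^2\ll1+\mathcal D(k',k),$$

*and the norms $\|\cdot\|_k$ and $\|\cdot\|_{k'}$ agree up to a factor $O(1+\|y\|_k)$.*

**Proof.** Write $p=\hat p(k)$ and $p'=\hat p(k')$. Then

$$k'_{[e]}(p_e'-p_e)=y_e-p_ey_{[e]}.\tag{6}$$

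The ratios $p'_e/p_e$ lie in $[\frac14,4]$, where $t\log t-t+1\asymp(t-1)^2$. Hence $\mathcal D(k',k)\asymp\sum_e(y_e-p_ey_{[e]})^2/k_e$. Since $\sum_ey_e^2/k_e^2\le|E|$, the first claim follows. For the second, (6) gives

$$\frac{|(p_e'-p_e)v_{[e]}|}{\sqrt{k_e}}\le\|y\|_k\frac{|v_{[e]}|}{k'_{[e]}}\le2\|y\|_k\min(\|v\|_k,\|v\|_{k'}).\qquad∎$$

Let $B(k,\rho)$ be the set of points $k+v$ with $v$ in the real span of $\Lambda$ and $\|v\|_k\le\rho$. Let $k\in\mathcal K$. Every point of $B(k,\frac12)$ satisfies the hypothesis of Lemma 4, and every point of $k+\Lambda$ in this ball belongs to $\mathcal K$. By (5), Lemma 4 and (S2),

$$\sum_{k'\in\mathcal K\cap B(k,1/2)}W(k')\ll1.\tag{7}$$

**Definition 1.** Let $T\ge4$ be an integer. A point $k\in\mathcal K$ is *resonant* if there is an integer $1\le h\le T$ such that

$$|h\,v\cdot\lg\hat p(k)|_{\mathbb Z}<\tfrac14\quad\text{for all }v\in\Lambda\text{ with }\|v\|_k\le T^{-2}.$$

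We let $\mathcal B_T$ be the set of words whose count is resonant.

### 3.2 Convexity Implies Equidistribution

**Proposition 1.** *Let $\mathcal A^n$ be partitioned into strata, and let $Q$ be $Q^*$ or a mixture. Then*

$$\Delta(Q)+\mathbf E_QN^{-1}\ll T^{-1}+Q(\mathcal B_T)\log T.$$

**Proof.** We first bound the cell sizes. If $k$ is not resonant, there is $v\in\Lambda$ with $\|v\|_k\le T^{-2}$ and $v\cdot\lg\hat p(k)\ge\frac14$. Put $t=\lfloor T^2/2\rfloor$ and $k'=k+tv\in\mathcal K$. By (5) and (S1), $N(k')\hat p(k)^{k'}\ll N(k)\hat p(k)^k$. Since $N(k')\ge1$, we get $N(k)\gg2^{t/4}\gg T$. This settles the term $\mathbf E_QN^{-1}$.

The Erdős–Turán inequality [7] states that

$$\Delta(Q)\ll\frac1T+\sum_{h=1}^T\frac1h\big|\mathbf E_Q\,\mathrm e(h\lg Q(X))\big|.$$

Fix $h\le T$ and a stratum on which (4) holds, and put $\mu(k)=N(k)2^{F(k)}$. It suffices to prove

$$\Big|\sum_{\mathcal K}\mu\,\mathrm e(hF)\Big|\le O(hT^{-2})\sum_{\mathcal K}\mu+\sum_{\rm resonant}\mu.\tag{8}$$

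We localize by the usual covering for a slowly varying metric (cf. [10]). Choose nonresonant points $k^1,k^2,\ldots$, each outside the earlier balls $B_j=B(k^j,\frac14)$, until all nonresonant points are covered. Put $B_i^+=B(k^i,\frac12)$. If $B_j^+$ meets $B_i^+$, then by Lemma 4 the norms at $k^i$ and $k^j$ agree up to a constant factor. In the norm at $k^i$, all such centers lie within distance $O(1)$ of $k^i$ and are at mutual distance $\gg1$. By comparing volumes, each $B_i^+$ meets only $O(1)$ of the others.

Let $C_i=B_i\setminus\bigcup_{j<i}B_j$. Points of $\mathcal K$ outside all $C_i$ are resonant. So (8) follows once we show

$$\Big|\sum_{C_i}\mu\,\mathrm e(hF)\Big|\ll hT^{-2}\sum_{B_i^+}\mu.\tag{9}$$

Put $p=\hat p(k^i)$. Choose $v\in\Lambda$ with $\|v\|_{k^i}\le T^{-2}$ such that $\zeta=\mathrm e(hv\cdot\lg p)$ satisfies $|\zeta-1|\ge\sqrt2$. We prove (9) separately on each progression $k+tv$, $t\in\mathbb Z$, that meets $B_i$. It meets $B_i$ in an interval $I$ of values of $t$, and it meets $C_i$ in $O(1)$ subintervals of $I$. It meets $B_i^+$ in an interval $I^+$ that extends $I$ by at least $\lfloor T^2/4\rfloor$ steps on each side. Define

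$$f(t)=F(k+tv)-(k+tv)\cdot\lg p,\qquad g(t)=N(k+tv)\,p^{k+tv}.$$

Then $\mu=g2^f$. Up to a constant of modulus one, the summand on the left of (9) is $\zeta^tg(t)2^{f(t)}\mathrm e(hf(t))$.

By (5), $\log g(t)=\log W(k+tv)-\mathcal D(k+tv,k^i)$. On $I^+$ the first term has total variation $O(1)$ by (S1). So does the second, being convex and bounded. Hence, for some $g_0$, we have $g\asymp g_0$ on $I^+$, and $g$ has variation $O(g_0)$.

Let $f^*$ be the maximum of $f$ on $I$. As $f$ is convex, it has at most two monotone pieces. Therefore $2^f\mathrm e(hf)$ has variation $O(h2^{f^*})$ on $I$. The partial sums of $\zeta^t$ are bounded, so partial summation shows that the progression contributes $O(hg_02^{f^*})$ to the left side of (9).

By convexity again, $f\ge f^*$ everywhere on one side of the point where $f^*$ is attained. Thus the progression contributes $\gg T^2g_02^{f^*}$ to $\sum_{B_i^+}\mu$. This proves (9). ∎

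### 3.3 Counting Resonant Points

A *box* is a set of the form $\{k:2^{j_e}\le k_e<2^{j_e+1}\text{ for all }e\}$ with integers $j_e\ge0$.

**Proposition 2.** *The set $\mathcal K$ meets $O(\log^dn)$ boxes. The resonant points of one box are covered by $O(T^{7d})$ balls $B(k,\frac12)$ with $k\in\mathcal K$. The sum of $W$ over these points is $O(T^{7d})$.*

**Proof.** The $O(\log n)$ hyperplanes $k_e=2^j-\frac12$ cut an affine space of dimension at most $d$ into $O(\log^dn)$ regions. This gives the first claim. The third follows from the second and (7).

For the second, fix $h\le T$ and let $k$ be resonant with this $h$. Put $\theta=h\lg\hat p(k)$. We claim that

$$|v\cdot\theta|_{\mathbb Z}\le T^2\|v\|_k\qquad(v\in\Lambda).$$

Otherwise put $t=|v\cdot\theta|_{\mathbb Z}$ and $j=\lfloor1/(2t)\rfloor$. Then $|jv\cdot\theta|_{\mathbb Z}=jt\ge\frac14$ and $\|jv\|_k\le T^{-2}$, contrary to Definition 1.

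Next we use a transference argument of the kind found in [9]. By Hermite's reduction theorem [2], $\Lambda$ has a basis $(v^i)$ such that $\sum|c_i|\,\|v^i\|_k\ll\|\sum c_iv^i\|_k$ for all real $c_i$, with a constant depending only on $d$. Let $\lambda:\Lambda\to\mathbb Z$ be the homomorphism that sends $v^i$ to an integer nearest to $v^i\cdot\theta$. Then

$$|h\,v\cdot\lg\hat p(k)-\lambda(v)|\ll T^2\|v\|_k\qquad(v\in\Lambda).\tag{10}$$

Apply (10) to a fixed basis of $\Lambda$, whose vectors have $\|v\|_k\ll1$. Since $\lg\hat p(k)$ varies by $O(1)$ in a box, only $O(T^{2d})$ maps $\lambda$ occur in that box.

Suppose that $k$ and $k'$ lie in the same box and have the same $h$ and $\lambda$. Put $y=k'-k$. By Lemma 4 and (10),

$$\begin{aligned}\|y\|_k^2+\|y\|_{k'}^2&\ll1+\mathcal D(k',k)+\mathcal D(k,k')\\&=1+y\cdot(\log\hat p(k')-\log\hat p(k))\ll1+T^2(\|y\|_k+\|y\|_{k'}).\end{aligned}$$

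Hence $\|y\|_k\ll T^2$, and so $\|\cdot\|_{k'}\ll T^2\|\cdot\|_k$. Keeping $k$ fixed, take a maximal set of such points $k'$ that is $cT^{-2}$-separated in $\|\cdot\|_k$. It has $O(T^{4d})$ elements. If $c$ is a small enough constant, the balls $B(k',\frac12)$ around them cover all points with this $h$ and $\lambda$. The total number of balls is $O(T\cdot T^{2d}\cdot T^{4d})=O(T^{7d})$. ∎

### 3.4 Proof of Theorem 1

A word is a walk in the de Bruijn graph, whose states are the $r$-blocks and whose edges are the $(r+1)$-blocks. Form a stratum by fixing the initial state, the final state $f$, and the set $E$ of edges used. There are $O(1)$ strata. A row consists of the edges leaving one state, and $k_e$ counts the uses of $e$. Let $\Lambda$ be the lattice of integer circulations on $E$ with coordinate sum zero. Its rank is at most $m^{r+1}-m^r=d$.

Every positive solution $k$ of the flow equations with $\sum k_e=n-r$ is realized by a word of the stratum. More precisely, Whittle's formula [16], in its spanning tree form, states that

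$$N(k)=\Big(\sum_{\mathcal T}\prod_{e\in\mathcal T}\hat p_e(k)\Big)\frac{\prod_uk_u!}{\prod_ek_e!}.$$

Here the $k_u$ are the row sums, and $\mathcal T$ runs over the spanning trees of $E$ directed towards $f$. With $\omega(j)=j^je^{-j}/j!$ we obtain

$$W(k)=\Big(\sum_{\mathcal T}\prod_{e\in\mathcal T}\hat p_e(k)\Big)\frac{\prod_e\omega(k_e)}{\prod_u\omega(k_u)}.$$

Since $j/(j+1)\le\omega(j+1)/\omega(j)\le1$, condition (S1) holds. The sum in (S2) is the probability of a set of walks, and (S3) is clear.

We have $\sup_PP(x)\le\hat p(k)^k$, so Proposition 2 gives $\sum_{x\in\mathcal B_T}\sup_PP(x)\ll T^{7d}\log^dn$.

For an $\eta$-positive class the factor $\log^dn$ can be dropped. After the first $r$ letters, each block of $r+1$ letters equals a given edge with conditional probability at least $\eta^{r+1}$. Hence, for some $c>0$,

$$P\{k_e<cn\text{ for some }e\in\mathcal A^{r+1}\}\ll e^{-cn}\tag{11}$$

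uniformly in $P$. There are polynomially many cells, so the words in (11) contribute $O(1)$ to $d_n$. The remaining counts lie in $O(1)$ boxes.

With either definition of $A_n$ we conclude that

$$Q^*(\mathcal B_T)\ll T^{7d}2^{-A_n}.\tag{12}$$

We may assume that $A_n$ is large. Take $T=\lceil2^{A_n/(9d)}\rceil$. Proposition 1 yields $\Delta(Q^*)\ll1/T$, and Lemma 1 completes the proof. ∎

### 3.5 Proof of Theorem 2

Put $J=101$. Call a gap *short* if it is at most $J$, and *long* otherwise. The *mark* of a short gap is its length, and the mark of a long gap is $*$. A source determines a law $a$ of the marks and a conditional law $\nu$ of the long gaps (chosen arbitrarily if $a_*=0$). Let $P_\nu$ be the renewal source with gap law $\nu$. Let $\mathcal R^J$ be the class of sources with only long gaps.

For a word $x$, let $\ell(x)$ be its number of complete gaps and $k(x)$ the vector counting their marks. Let $x^\circ$ be the word left after deleting the complete short gaps. Form a stratum by fixing $x^\circ$ and the set $E$ of marks that occur, taken as a single row. This fixes $k_*$ and $s=\sum_{i\le J}ik_i$. So $\Lambda$ is defined by $v_*=0$ and $\sum_iiv_i=0$, and we may take $d=J$.

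Here $N(k)$ is a multinomial coefficient and $W(k)=\prod_i\omega(k_i)/\omega(\ell)$, which gives (S1). The mark sequences with given $s$ and $k_*$ form a prefix-free set, which gives (S2). Condition (S3) is clear.

Fix $T$. The law $\nu$ stochastically dominates the gap law, so $P(x)\le a^kP_\nu(x^\circ)\le\hat p(k)^kP_\nu(x^\circ)$. Recall that $d_n$ is nondecreasing in $n$ [6]. By Proposition 2, for large $n$,

$$\sum_{x\in\mathcal B_T}\sup_PP(x)\le O(\log^Jn)\sum_{s=0}^nd_{n-s}(\mathcal R^J)\le n^2d_n(\mathcal R^J).$$

We shall prove that for large $n$

$$d_n(\mathcal R_0)\ge n^3d_n(\mathcal R^J).\tag{13}$$

Then $Q^*(\mathcal B_T)\to0$ for each $T$, and the theorem follows from Proposition 1 and Lemma 1.

If $\lg d_n(\mathcal R^J)\le n^{0.45}$, then (13) follows from [4]. Otherwise at least half of $d_n(\mathcal R^J)$ comes from words $y$ with $\ell=\ell(y)\ge n^{0.4}$, since there are at most $(n+1)^{n^{0.4}+1}$ other words.

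Take such a word $y$, ending in exactly $z$ zeros. Shorten each complete gap by one, and also shorten the final run by one if $z>0$. This frees $\sigma=\ell+\min(z,1)$ positions. Fill them with gaps of length less than $J$, interleaved in any way with the shortened gaps. The resulting word $x$ determines $y$ and the interleaving.

Let $k_i$ count the inserted gaps of length $i$, and put $k_*=\ell$. Consider the source whose gap is $i<J$ with probability $\hat p_i(k)$, and otherwise is a $\nu$-gap minus one. It gives $x$ probability at least $\hat p(k)^k\hat p_*(k)P_\nu(y)$, and $\hat p_*(k)\ge\frac13$. We may choose $k_2,\ldots,k_{J-1}\le\ell/J^2$ freely. Since $\omega$ is decreasing and $\omega(j)\asymp(1+j)^{-1/2}$, the words obtained from $y$ contribute to $d_n(\mathcal R_0)$ at least

$$\frac13\sup_\nu P_\nu(y)\sum_k\prod_{i<J}\omega(k_i)\gg\ell^{J-2}\,\ell^{-(J-1)/2}\sup_\nu P_\nu(y)=\ell^{49}\sup_\nu P_\nu(y).$$

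Summing over $y$ gives (13). ∎

## 4 Analysis of the Average Minimax Redundancy

### 4.1 Proof of Lemma 2

The lower bound follows by averaging over $w$.

For the upper bound, let $\lambda$ be a convex combination of length functions of codes. Let $\chi$ be the piecewise linear function that agrees with $2^{-t}$ at the integers. It is convex and decreasing, so $\sum_x\chi(\lambda(x))\le1$. This inequality survives if we replace $\lambda$ on each cell by its average there, rounded up to a multiple of $1/N$.

Suppose the new value on a cell is $j+i/N$ with $0\le i<N$. Give $i$ of its words length $j+1$, and the others length $j$. The Kraft mass of the cell is exactly $N\chi(j+i/N)$. We obtain a code $L$ with $\mathbf E_PL\le\mathbf E_P[\lambda+N^{-1}]$ for all $P\in\mathcal S$. Therefore

$$\overline V\le\inf_\lambda\sup_w\big(\mathbf E_{M_w}[\lambda+N^{-1}]-\mathbf E_w\phi\big).$$

This expression is affine in each variable, and $(M_w,\mathbf E_w\phi)$ ranges over a bounded convex set of finite dimension. The minimax theorem lets us exchange the infimum and the supremum, which gives the upper bound.

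Since $\overline\rho\le1$ and $N^{-1}\le1$, priors with $I(w)<\widetilde V-2$ contribute less than $\widetilde V$. Now (3) follows from Lemma 1(iii). ∎

### 4.2 Proof of Theorem 3

We may assume that $\delta=\delta_n$ is small, so that $A_n\ge1/\delta$ is large. Take $T=\lceil\delta^{-1/2}\rceil\le A_n$. By (12), $Q^*(\mathcal B_T)\le2^{-A_n/2}$.

For regret we have $I(w)=\widetilde R_n^*-D(M_w\|Q^*)$, and for redundancy $I(w)$ is at most this. In both cases $\widetilde V\ge\widetilde R_n$. If $I(w)\ge\widetilde V-2$, the data processing inequality therefore gives

$$M_w(\mathcal B_T)\frac{A_n}2-1\le D(M_w\|Q^*)\le\widetilde R_n^*-\widetilde R_n+2.$$

Hence $M_w(\mathcal B_T)\le6\delta$. By Proposition 1, the right side of (3) is $O(1/T+\delta\log T)=O(\sqrt\delta)$. ∎

### 4.3 Proof of Lemma 3

We verify two facts.

1. There is a statistic $Z$ with $\mathbf E_P|Z-z(P)|^2\ll1$.
2. The sources with $z(P)$ in one cube form a class with $d_n\ll1$.

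The second gives $\widetilde R_n^*\le\lg K+O(1)$. For the converse, choose one source from each cube and use the uniform prior. The integer vector $\lfloor z(P)\rfloor-\lfloor Z\rfloor$ has bounded second moment, hence bounded entropy. So $H(P\mid X)\ll1$ and $\widetilde R_n\ge\lg K-O(1)$.

*Memoryless sources.* Take $Z_a=\sqrt{k_a}$, where $k_a$ counts the letter $a$. For $p_a>0$ we have $\mathbf E(Z_a-z_a)^2\le\mathbf E(k_a-np_a)^2/(np_a)\le1$.

Let $\pi_\lambda$ be the Poisson law with mean $\lambda$. The probability of the type $k$ is $\prod_a\pi_{np_a}(k_a)/\pi_n(n)$. Throughout one cube, some fixed letter $b$ has $\sqrt{np_b}\ge\sqrt{n/m}-1$, so $\pi_{np_b}(k_b)/\pi_n(n)\ll1$. The other counts determine $k$, and for each of them we use

$$\sum_j\sup_{i\le\sqrt\lambda\le i+1}\pi_\lambda(j)\le1+\int_{i^2}^{(i+1)^2}\sum_j|\partial_\lambda\pi_\lambda(j)|\,d\lambda\le1+\int_{i^2}^{(i+1)^2}\frac{d\lambda}{\sqrt\lambda}=3.$$

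*Positive Markov sources.* Take $Z=\sqrt n\,\hat p(k)$, with the value zero on empty rows. Under $P$, each $G_e=k_e-p_ek_{[e]}$ is a sum of at most $n$ martingale differences bounded by one. Together with (11), this gives the first fact.

Next fix a transition matrix $p$ from a cube, and let $P^0$ be the source with matrix $p$ and uniform initial state. Any other matrix from the cube has entries $p_e\exp(\xi_e)$ with $\xi_e=O(n^{-1/2})$. By Jensen's inequality, $\sum p_e\xi_e\le0$ over each row, so $\xi\cdot k\le\sum_e\xi_eG_e$. Hence, over the cube,

$$\sup_PP(x)\le m^rP^0(x)\exp\Big(O(n^{-1/2})\sum_e|G_e|\Big).$$

The sum of the right side over $x$ is bounded, by the Azuma–Hoeffding and Hölder inequalities. ∎

### 4.4 Proof of Theorem 4

We keep the notation of Section 3.5. Instead of comparing mixtures with $Q^*$, we compare two capacities. Fix $T$, and let $\mathcal S'$ be the set of renewal sources with $P(\mathcal B_T)\ge T^{-2}$. We shall prove that for large $n$

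$$\widetilde R_n(\mathcal S')\le\widetilde R_n(\mathcal R^J)+3\lg n,\tag{14}$$

$$\widetilde R_n(\mathcal R_0)\ge\widetilde R_n(\mathcal R^J)+4\lg n.\tag{15}$$

These imply the theorem. Conditioning on whether $P\in\mathcal S'$ gives $I(w)\le1+\widetilde R_n(\mathcal R_0)-w(\mathcal S')\lg n$. Every prior in (3) thus satisfies $M_w(\mathcal B_T)\le T^{-2}+3/\lg n$. Apply Proposition 1, let $n\to\infty$, and then let $T\to\infty$.

We need three elementary facts. First, the redundancy $\widetilde R_n$ of a union of $K$ classes exceeds the largest of their redundancies by at most $\lg K$. Second, the real lengths $(\ell(x)+1)\lg(n+1)$ satisfy Kraft's inequality. Third, with $\beta=\beta(P)=\mathbf E_P[\ell+1]$, we have for integers $j\ge1$

$$P\{\ell<j\}\le2j/\beta,\qquad P\{\ell\ge j\lceil2\beta\rceil\}\le2^{-j}.\tag{16}$$

For the first bound, truncate the gaps at $n+1$. By Wald's identity their mean is at most $(2n+1)/\beta$. Now apply Markov's inequality to the sum of $j$ of them. The second bound follows from Markov's inequality and $P\{\ell\ge i+j\}\le P\{\ell\ge i\}P\{\ell\ge j\}$.

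**Proof of (14).** Generate the output $X$ from i.i.d. marks $\xi_1,\xi_2,\ldots$ with law $a$ and an independent sequence of long gaps with law $\nu$. Let $Y\sim P_\nu$ be the word of length $n$ formed by the long gaps alone. Let $b=b(P)$ be the least power of two that is at least $\lceil2\beta\rceil\lceil\lg n\rceil$. By (16), $P\{\ell\ge b\}\le1/n$.

We claim that $\mathcal S'$ splits into $n^2(\log n)^{O(1)}$ subclasses, in each of which $b$ is constant and $(\sqrt{ba_i})_i$ lies in one unit cube. There are $O(\log n)$ values of $b$, and the claim is clear for $b\le\lg^3n$.

Let $b>\lg^3n$. By (16) and Kolmogorov's maximal inequality for the first $b$ marks, with probability $1-o(1)$ we have

$$b/\lg^2n\le\ell<b,\qquad|k_i-\ell a_i|\le\sqrt{ba_i}\,\lg n\quad\text{for all marks }i.$$

For $P\in\mathcal S'$, some resonant $k$ therefore satisfies these conditions. They imply $|\sqrt{b\hat p_i(k)}-\sqrt{ba_i}|\le\lg^3n$.

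The set $\mathcal K$ and its resonant points depend only on $s$, $k_*$ and $E$. By Proposition 2, $k$ thus lies in one of $O(n^2\log^Jn)$ fixed balls $B(k',\frac12)$. By (6), $|\sqrt{\hat p_i(k)}-\sqrt{\hat p_i(k')}|\le\ell^{-1/2}$. Hence $(\sqrt{ba_i})_i$ is within $O(\log^3n)$ of one of $O(n^2\log^Jn)$ points. This proves the claim.

Now take any prior on one subclass. Unless $\ell\ge b$, the word $X$ can be reconstructed from $Y$ and $\xi_1^b$. Fano's inequality gives $H(X\mid Y,\xi_1^b)\le2$. Since $Y$ and $\xi$ are independent given $P$,

$$I(P;X)\le I(P;Y)+I(P;\xi_1^b)+2\le\widetilde R_n(\mathcal R^J)+O(1).$$

The last step uses Lemma 3 for the marks, with length $b$ and $K=1$. Taking the union of the subclasses proves (14).

**Proof of (15).** By [4] we may assume $\widetilde R_n(\mathcal R^J)>n^{0.45}$. The sources with $\beta<n^{0.4}$ have redundancy at most $n^{0.4}\lg(n+1)$. So there is a prior on laws $\nu$ with $\beta(P_\nu)\ge n^{0.4}$ such that

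$$I(\nu;Y)\ge\widetilde R_n(\mathcal R^J)-2.$$

Independently, choose $a_1,\ldots,a_{J-1}$ uniformly from $\{jn^{-1/10}:1\le j\le n^{1/20}\}$. Then $H(a)=(5-o(1))\lg n$. Let $X$ be the renewal word whose gap is $i<J$ with probability $a_i$, and otherwise is the next $\nu$-gap minus one. Call these gaps *inserted* and *shortened*, respectively. They can be told apart by their lengths.

Put $\ell=\ell(Y)$. Let $\mathcal G$ be the event that the gaps inserted before the $\ell$-th shortened gap have total length at most $\ell$. It is certain when $\ell=0$. On $\mathcal G$ the first $\ell$ shortened gaps are complete in $X$. We then recover $Y$ by adding one to each complete shortened gap and keeping the longest initial run with sum at most $n$.

If $\mathcal G$ fails, at least $\ell/J$ of the first $2\ell$ gaps are inserted. Thus $\Pr\{\mathcal G^c\mid Y\}\le\kappa^\ell$, where $\kappa=4(Jn^{-1/20})^{1/J}$. It follows that

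$$H(Y\mid X)\le1+\mathbf E[\mathbf 1_{\mathcal G^c}(\ell+1)]\lg(n+1)=1+o(1).$$

By (16), with probability $1-o(1)$ both $\mathcal G$ and $\ell\ge n^{0.3}$ hold. Then $X$ shows its first $\lceil n^{0.3}\rceil$ gaps. Their frequencies estimate the $a_i$ with standard deviation at most $n^{-0.15}$, far below the spacing $n^{-0.1}$. By the inequalities of Chebyshev and Fano, $I(a;X)=(5-o(1))\lg n$. As $\nu$ and $a$ are independent,

$$I(\nu,a;X)\ge I(\nu;X)+I(a;X)\ge I(\nu;Y)-H(Y\mid X)+(5-o(1))\lg n.$$

This proves (15) and the theorem. ∎

### 4.5 Proof of Theorem 5

We first construct a finite class for each large $n$. Fix a large prime $M$ and put $c=1/(4r+4)$. Limits are taken as $n\to\infty$ with $M$ fixed.

Let $\mathcal A=\{0,\ldots,m-1\}$. Give each edge $e=ua$ of the de Bruijn graph the weight $B_e=2^{-j_e/M}$. Here $j_e=0$ if $a=0$. For each of the other $d$ edges, $j_e$ is an integer in $[cM\lg n,2cM\lg n]$. For the edge $e_0=0^r1$ we also require $M\nmid j_{e_0}$. There are at least $\frac12(cM\lg n)^d$ choices of $j$.

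The weighted adjacency matrix tends, uniformly in $j$, to that of the chain which always emits 0. The limit has the simple eigenvalue 1, and its other eigenvalues vanish. Hence the Perron root $\lambda$ tends to 1, and the Perron right eigenvector $\psi$ can be normalized so that all its entries tend to 1. Let $P$ be the stationary source with transition probabilities

$$p_e=B_e\frac{\psi(\text{head of }e)}{\lambda\,\psi(\text{tail of }e)}=B_e(1+o(1)).$$

Each letter is nonzero with probability $O(n^{-c})$. With probability $1-o(1)$ the word begins and ends with $0^r$, and then

$$\lg P(x)=\theta_P-\frac{j\cdot k(x)}M\tag{17}$$

for a constant $\theta_P$.

*The residue of $j\cdot k$ modulo $M$ is asymptotically uniform.* Cut the word into blocks of length $2r+1$. With probability $1-o(1)$, there are $\gg n$ blocks equal to $0^r00^r$ or $0^r10^r$. Condition on their positions and on all letters except their middle ones. The middle letters are then i.i.d., with odds $B_{e_0}\in[n^{-2c},n^{-c}]$ for a 1. Each 1 adds $j_{e_0}$ to $j\cdot k$. Since $nB_{e_0}\to\infty$ and $M\nmid j_{e_0}$, the claim follows.

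*The sources are nearly singular.* Two of them, $P\ne P'$, differ at some edge $e=ua$, where $(\sqrt{p_e}-\sqrt{p_e'})^2\gg n^{-2c}$. From any state, each of them writes $u$ next with probability $\gg n^{-2cr}$. So every block of $r+1$ letters multiplies the Hellinger affinity by at most $1-\Omega(n^{-2c(r+1)})$. Hence $\sum_x\sqrt{P(x)P'(x)}\le e^{-\Omega(\sqrt n)}$.

Let $Q$ be the uniform mixture of any $K$ of the sources. Using $\log(1+t)\le\sqrt t$, we get for each of them

$$0\le\mathbf E_P\log\frac{KQ}P\le\sum_{P'\ne P}\sum_x\sqrt{P(x)P'(x)}\to0.\tag{18}$$

For this class, therefore, $\widetilde R_n$, $\widetilde R_n^*$ and the mutual information of the uniform prior all equal $\lg K-o(1)$. Also $P\le d_nQ^*\le KQ$, so $Q^*/Q\to1$ in $Q$-probability.

*We now align the phases.* At least $1/20$ of the sources have $M\theta_P$ in a common arc of length $1/20$ modulo one. Keep only these. By discarding at most half of the remaining sources, we can bring $M\lg K$ within $o(1)$ of any prescribed value modulo one. So we can arrange that

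$$K\ge\tfrac1{100}(cM\lg n)^d,\qquad\tau_P:=\langle M(\gamma+\lg K-\theta_P)\rangle\in[0.85,0.95]\quad\text{for all }P.$$

If $M$ is large, $\lg K\ge d\lg\lg n+C+1$.

By (17) and (18), under $P$ the variable $U_\gamma=\langle\gamma-\lg Q(X)\rangle$ is asymptotically uniform on the points $(i+\tau_P)/M$, $0\le i<M$. For this uniform law, with $\tau=\tau_P$,

$$\mathbf EU=\frac12+\frac{\tau-1/2}M,$$

$$\mathbf E2^U=\frac{2^{\tau/M}}{M(2^{1/M}-1)}=\lg e+\frac{\tau-1/2}M+\frac{(\tau^2-\tau+1/6)\log2}{2M^2}+O(M^{-3}).$$

On $[0.85,0.95]$ we have $\tau^2-\tau+\frac16>0.039$. For large $M$, Lemma 1(ii) and Lemma 2 thus give

$$\overline R_n\ge\lg K+\gamma-\tfrac12+\frac1{100M^2}-o(1).$$

The same asymptotic law holds with $Q^*$ in place of $Q$. Put $c'=\gamma+1/(25M)$. With probability $1-o(1)$ we have $U_{c'}=U_\gamma+1/(25M)$. Hence $2^{-c'}\mathbf E2^{U_{c'}}=2^{-\gamma}\mathbf E2^{U_\gamma}+o(1)>1$, and Lemma 1(i) gives

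$$R_n^*\ge\lg K+\gamma+\frac1{25M}-o(1).$$

Finally, take the union of these classes along a sufficiently fast growing sequence $n_1<n_2<\cdots$. At length $n=n_i$ the earlier classes contain $o(K)$ sources. The later ones together add at most 2 to $d_n$, because their members give each word other than $0^n$ probability $O(n\,n_{i+1}^{-c})$. So $\widetilde R_n$ and $\widetilde R_n^*$ remain $\lg K+o(1)$, while $\overline R_n$ and $R_n^*$ can only increase. The theorem follows with $\varepsilon=1/(200M^2)$. ∎
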